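# Faster Exact Calculation of the Generalized Cross Validation for Smoothing Splines of High Degree

Claude

*Autonomous unpublished manuscript*

**Summary.** Hutchinson and de Hoog obtain the trace of the influence matrix of a smoothing spline of degree $2m-1$ on $n$ points in $O(m^2n)$ operations, from the central bands of the inverse of a band matrix. A block form of their method, with the fastest known matrix multiplication, takes $O(m^{5/4+\varepsilon}n)$ operations. We obtain the same bands, the diagonal of the influence matrix and the generalized cross validation in $O(m^{1.172}n+m^{2.251})$ operations, for arbitrary distinct points and positive weights. The first term becomes $O(mn\log^2m)$ for equally spaced points with arbitrary weights. For arbitrary points it becomes $O(m^{1+\varepsilon}n)$ per value of the smoothing parameter when at least $m^{1/(4\varepsilon)-1}$ values are treated together. If the exponent of matrix multiplication exceeds 2 and $n\ge m^{3/2}$, the procedure is faster by a power of $m$ than every straight-line program that finds these bands for general positive definite band matrices. All counts refer to exact arithmetic, and numerical stability is not claimed.

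*Subject Classifications:* AMS: 65D07, 65D10, 65F05, 68W30.

## 1. Introduction

The smoothing parameter of a polynomial smoothing spline [20, 21] is commonly chosen by the generalized cross validation (GCV) of Craven and Wahba [8]. Each evaluation of this criterion needs the trace of the influence matrix, and the confidence intervals of Wahba [28] need its diagonal. For a spline of degree $2m-1$ on $n$ points, Hutchinson and de Hoog [15] reduced both problems to finding the central $2m+1$ bands of the inverse of a $(2m+1)$-banded matrix. Their Theorem 3.1, which follows [12, 25], obtains these bands from the Cholesky factors with about $m(m+1)n$ multiplications.

The order in $n$ cannot be improved, so the remaining question of order concerns $m$. Later methods use orthogonal transformations [10], state space recursions [16] or semiseparable matrices [2, 19]. To our knowledge, none of these has order below $m^2n$ for general data. The best bound we know of comes from running the block form of the recurrences (see [17], and [23] for the factorization) with fast matrix multiplication. Once the band matrix has been formed, this takes $O(m^{\omega-1+\varepsilon}n)$ operations, where $\omega$ is the exponent of matrix multiplication. The recent bound $\omega\le 9/4$ [18] makes this $O(m^{5/4+\varepsilon}n)$. When both the spacing and the weights are uniform the band matrix is Toeplitz, and special methods such as that of Trench [26] apply.

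The exponent $\omega-1$ cannot be lowered for general band matrices (Proposition 3.6). In this article we show that it can be lowered for the spline matrix, unless $\omega=2$. For arbitrary points and weights we replace it by

$$2-\frac1{\omega-1}=(\omega-1)-\frac{(\omega-2)^2}{\omega-1},$$

at the price of an additive term $O(m^{\omega+\varepsilon})$ which does not depend on $n$. With rectangular matrix multiplication [27] we reach the exponent $4-2\sqrt2=1.1715\ldots$ in place of $5/4$. With ordinary matrix multiplication we reach $3/2$ in place of 2, the additive term then being $O(m^3)$. The exponent falls essentially to 1 for equally spaced points with arbitrary weights, and also for arbitrary points when sufficiently many values of the smoothing parameter are treated together. These are asymptotic results in exact arithmetic, and they offer no gain for a fixed small $m$.

Our method neither forms nor factorizes the whole band matrix. It depends on writing each off-diagonal block as a product of three triangular matrices whose inverses can be applied quickly.

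## 2. Mathematical Preliminaries

We use the notation of [15] and assume that $m\ge2$ and $n\ge3m$. Given points $x_1<\dots<x_n$, observations $y=(y_1,\dots,y_n)^T$, weights $w_i>0$ and a parameter $p>0$, the smoothing spline $f_p$ minimizes

$$p\sum_{i=1}^n\left[\frac{y_i-f(x_i)}{w_i}\right]^2+\int_{-\infty}^{\infty}(f^{(m)})^2\,dx .$$

Put $\nu=n-m$ and $W=\operatorname{diag}(w_1,\dots,w_n)$. Let $G$ be the $n\times\nu$ matrix of $m$th order divided differences,

$$g_{ji}=\prod_{\substack{i\le l\le i+m\\ l\ne j}}(x_j-x_l)^{-1}\quad(i\le j\le i+m),\qquad g_{ji}=0\ \text{ otherwise}. \tag{2.1}$$

Its nonzero elements can be found in $O(mn)$ operations, because neighbouring ones in a row satisfy $g_{j,i+1}=g_{ji}(x_j-x_i)/(x_j-x_{i+m+1})$. We scale the B-splines $M_i$ to be the Peano kernels of the divided differences, so that

$$M_i(x)=\sum_j g_{ji}\frac{(x_j-x)_+^{m-1}}{(m-1)!},\qquad \sum_j g_{ji}f(x_j)=\int M_if^{(m)}\,dx\quad(f\in C^m). \tag{2.2}$$

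Let $H$ have elements $h_{ik}=\int M_iM_k\,dx$. The matrix

$$B_p=G^TW^2G+pH \tag{2.3}$$

is symmetric, positive definite and $(2m+1)$-banded. The spline is determined by its values $a=(f_p(x_i))$ and by the coefficients $c$ in $f_p^{(m)}=\sum c_iM_i$. These and the weighted residual $F(p)$ are given by [15, 21]

$$u=B_p^{-1}G^Ty,\qquad a=y-W^2Gu,\qquad c=pu,\qquad F(p)=\|WGu\|^2. \tag{2.4}$$

The influence matrix, defined by $a=A_py$, and the GCV satisfy

$$I-A_p=W^2GB_p^{-1}G^T,\qquad V_p=\frac{nF(p)}{[Tr(I-A_p)]^2}. \tag{2.5}$$

An *operation* is one exact real addition, subtraction, multiplication or division. Our procedures are straight-line programs, that is, fixed sequences of operations. Constants independent of the data, such as binomial coefficients, are regarded as given. We use the following known results.

*Polynomials* [13, Chaps. 8–10]. Polynomials of degree $O(d)$ can be multiplied, or divided with remainder by a monic polynomial, in $O(d\log d)$ operations. Evaluation and interpolation at $O(d)$ distinct points take $O(d\log^2d)$ operations. For a fixed multiplier, divisor or set of points these algorithms are linear programs: they only add or subtract data and multiply them by precomputed numbers.

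*Transposition* [7, Chap. 13]. A linear program that applies a $k\times l$ matrix in $\tau$ steps yields one that applies its transpose in $O(\tau+k+l)$ steps, with the same precomputed numbers.

*Matrices.* Throughout, $\theta\in(2,3]$ is any fixed number such that $k\times k$ matrices can be multiplied in $O(k^\theta)$ operations. The infimum of such numbers is $\omega$. A positive definite matrix can be inverted in $O(k^\theta)$ operations without pivoting, and hence so can any nonsingular real matrix $S$, by $S^{-1}=(S^TS)^{-1}S^T$ (see [6]).

Call a pair $(s,\delta)$ with $s\ge1$ and $\delta>0$ *admissible* if a $k\times k$ matrix can be multiplied by a $k\times\ell$ matrix in $O(\ell k^{1+\delta})$ operations whenever $\ell\ge k^s$. Splitting the columns into groups of $k$ shows that $(1,\theta-2)$ is admissible. Uznański [27, Corollary 1.2], extending [18], proves that a product with dimensions $k,k,\lceil k^s\rceil$ takes $O(k^{1+s+1/(4s)+\varepsilon})$ operations for each fixed $s\ge1$ and $\varepsilon>0$ (see also [1, Theorem 1.2]). The order of the three dimensions does not affect the exponent. Splitting the columns into groups of $\lceil k^s\rceil$, we see that

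$$(s,\delta)\text{ is admissible whenever } s\ge1 \text{ and }\delta>1/(4s). \tag{2.6}$$

In particular, $\theta$ may be taken arbitrarily close to $9/4$.

## 3. The Main Result

The procedure draws on several known ideas. Solving a block tridiagonal system as an initial value problem is the marching method of Bank and Rose [3] and Ehrlich [11], and the corresponding recurrences for the inverse are reviewed in [17]. Lemma 3.2 restates the classical formula for inner products of B-splines [9]. Lemma 3.3 adapts the fast conversion to and from a Newton basis (see [4]). The subdivision in Lemma 3.4 is the one used for convolution equations in [14], and the use of rectangular matrix products within polynomial algorithms goes back to Brent and Kung [5]. What we believe to be new is the use of the factorization (3.3) to march with arbitrary points and weights, and the resulting bounds.

**Theorem 3.1.** *Let $m\ge2$ and $n\ge3m$. For arbitrary points $x_1<\dots<x_n$, positive weights, observations $y$ and $p>0$, the central $2m+1$ bands of $B_p^{-1}$, the diagonal of $A_p$, and $Tr(I-A_p)$, $a$, $c$, $F(p)$ and $V_p$ can all be calculated within each of the following numbers of operations, where $0<\varepsilon\le1/4$ is fixed.*

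(a) $O(m^{2-1/(\theta-1)}\,n\log^2m+m^\theta)$.

(b) $O(m^{4-2\sqrt2+\varepsilon}\,n+m^{9/4+\varepsilon})$.

(c) $O(m^{1+\varepsilon}n+m^\theta)$ *per value of $p$, if $q\ge m^{1/(4\varepsilon)-1}$ values, given in advance, are treated together.*

(d) $O(mn^*\log^2m+m^\theta)$, *if the $x_i$ occupy prescribed positions in a grid of $n^*$ equally spaced points. For equally spaced data, $n^*=n$.*

The proof uses four lemmas. Put $N=2m-1$, and let $K$ be the strictly lower triangular $n\times n$ matrix with elements $(-1)^m(x_i-x_j)_+^N/N!$.

**Lemma 3.2.** *We have $B_p=G^TLG$, where $L=W^2+pK$ is lower triangular with positive diagonal.*

*Proof.* Since $(x_j-x)_+^{m-1}=(x_j-x)^{m-1}+(-1)^m(x-x_j)_+^{m-1}$, and $m$th order divided differences annihilate polynomials of degree $m-1$, the function

$$f(x)=\frac{(-1)^m}{N!}\sum_j g_{jk}(x-x_j)_+^N$$

has $f^{(m)}=M_k$. Its values at the data points form the $k$th column of $KG$. By (2.2), $H=G^TKG$, and the result follows from (2.3). ∎

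Let $r=\lfloor\nu/m\rfloor\ge2$ and $I_t=\{(t-1)m+1,\dots,tm\}$ for $1\le t\le r+1$. These sets lie in $\{1,\dots,n\}$. The indices of $B_p$ are partitioned into $I_1,\dots,I_r$ and a possibly empty remainder $I_*=\{rm+1,\dots,\nu\}$ with fewer than $m$ elements. With this partition $B_p$ is block tridiagonal. Using square brackets for submatrices, put

$$\begin{aligned}
P_t&=G[I_t,I_t],&L_t&=L[I_t,I_t],&D_t&=B_p[I_t,I_t],\\
Q_t&=G[I_{t+1},I_t],&C_t&=L[I_{t+1},I_t],&E_t&=B_p[I_t,I_{t+1}].
\end{aligned} \tag{3.1}$$

Here $t\le r+1$ for $L_t$, $t<r$ for $E_t$, and $t\le r$ for the others. The only nonzero blocks in the columns $I_t$ of $G$ are $P_t$ and $Q_t$. As $L$ is lower triangular, Lemma 3.2 gives

$$D_t=P_t^TL_tP_t+Q_t^TC_tP_t+Q_t^TL_{t+1}Q_t, \tag{3.2}$$

$$E_t=Q_t^TL_{t+1}P_{t+1}. \tag{3.3}$$

The three factors in (3.3) are lower triangular with nonzero diagonals. Hence $E_t$ is nonsingular, and

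$$E_t^{-1}=P_{t+1}^{-1}L_{t+1}^{-1}Q_t^{-T}. \tag{3.4}$$

**Lemma 3.3.** *For each $t\le r$, after $O(m^2)$ preliminary operations, each of $P_t$, $Q_t$, their inverses, and the transposes of these four matrices can be applied to a vector in $O(m\log^2m)$ operations.*

*Proof.* Let $\alpha_1,\dots,\alpha_m$ and $\beta_1,\dots,\beta_m$ be the points indexed by $I_t$ and $I_{t+1}$. Put

$$\Pi(x)=\prod_{l=1}^m(x-\alpha_l)(x-\beta_l),\qquad \rho_i(x)=\prod_{l<i}(x-\alpha_l)\prod_{l>i}(x-\beta_l).$$

The $i$th columns of $P_t$ and $Q_t$ together hold the coefficients of the divided difference on $\alpha_i,\dots,\alpha_m,\beta_1,\dots,\beta_i$. These points are the zeros of $\Pi/\rho_i$. By (2.1), the coefficient at such a point $z$ is $\rho_i(z)/\Pi'(z)$, and this expression vanishes at the other zeros of $\Pi$. Thus, if $v\in\mathbb R^m$ and $f=\sum v_i\rho_i$,

$$(P_tv)_l=\frac{f(\alpha_l)}{\Pi'(\alpha_l)},\qquad (Q_tv)_l=\frac{f(\beta_l)}{\Pi'(\beta_l)}. \tag{3.5}$$

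Since $\deg f<m$, fast evaluation and interpolation pass between either vector in (3.5) and the coefficients of $f$. It remains to pass between $v$ and $f$.

For an interval $J\subset\{1,\dots,m\}$ put $\phi_J=\prod_{l\in J}(x-\alpha_l)$, $\psi_J=\prod_{l\in J}(x-\beta_l)$ and

$$f_J=\sum_{i\in J}v_i\prod_{l\in J,\ l<i}(x-\alpha_l)\prod_{l\in J,\ l>i}(x-\beta_l).$$

Then $\deg f_J<|J|$, $f_{\{i\}}=v_i$ and $f_{\{1,\dots,m\}}=f$. If $J$ is split into a left half $J'$ and a right half $J''$, then

$$f_J=\psi_{J''}f_{J'}+\phi_{J'}f_{J''}. \tag{3.6}$$

Let $\chi_J$, of degree less than $|J'|$, interpolate $1/\psi_{J''}$ at the zeros of $\phi_{J'}$. It exists because all $2m$ points are distinct. Equation (3.6) is inverted by

$$f_{J'}=\chi_Jf_J \bmod \phi_{J'},\qquad f_{J''}=(f_J-\psi_{J''}f_{J'})/\phi_{J'}. \tag{3.7}$$

Each of (3.6) and (3.7) takes $O(|J|\log m)$ operations, so repeated halving converts in either direction in $O(m\log^2m)$ operations. The polynomials $\phi_J,\psi_J,\chi_J$ and the values of $\Pi'$ are found once, in $O(m\log^3m)=O(m^2)$ operations. The remaining work is a linear program, so the transposes are obtained by transposition. ∎

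**Lemma 3.4.** *Let $Y$ be an $m\times\ell$ matrix, $\ell\ge m$, with a value $p>0$ attached to each column. Consider applying one of $L_t$, $L_t^T$, $L_t^{-1}$, $C_t$ to every column, using that column's value of $p$.*

(i) *If $(s,\delta)$ is admissible and $\ell\ge m^{s/(1+\delta)}$, this takes $O(\ell\,m^{1+\delta/(1+\delta)}\log^2m)$ operations.*

(ii) *If the points indexed by $I_t$ occupy prescribed positions among $\Lambda_t$ consecutive points of an equally spaced grid, it takes $O(\ell\Lambda_t\log^2m)$ operations.*

*Proof.* Let $J'$ and $J''$ be intervals of at most $m$ indices, with $J'$ entirely to the left of $J''$. For $i\in J''$,

$$\sum_{j\in J'}(x_i-x_j)_+^Nz_j=\sum_{e=0}^N\binom Ne x_i^{\,e}\sum_{j\in J'}(-x_j)^{N-e}z_j. \tag{3.8}$$

The inner sums are given by the transpose of evaluation at the points $-x_j$, and the outer sum is an evaluation at the points $x_i$. So $K[J'',J']$, or its transpose, can be applied in $O(m\log^2m)$ operations per column. This settles the case of $C_t=pK[I_{t+1},I_t]$ in both parts, since $\Lambda_t\ge m$.

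For each power of two $k$ with $1\le k<m$, cut $I_t$ into consecutive intervals of length $k$, the last possibly shorter. Pair the first with the second, the third with the fourth, and so on. This gives at most $m/k$ pairs $(J',J'')$ of *level* $k$. Over all levels, the blocks $K[J'',J']$ cover the strict lower triangle of $K[I_t,I_t]$ exactly once.

Multiplication by $L_t$ or $L_t^T$ therefore uses each block, or its transpose, once. The same is true of multiplication by $L_t^{-1}$: to solve on $J'\cup J''$, solve recursively on $J'$, subtract $pK[J'',J']$ times the result from the right-hand side on $J''$, and solve recursively on $J''$. On a single index $i$ one divides by $w_i^2$. We treat all $\ell$ columns simultaneously. The blocks of $K$ are common to all columns, because $p$ enters only by scaling the columns of a product. The scalings, additions and divisions take $O(\ell m\log m)$ operations in all.

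For (i), put $\kappa=m^{1/(1+\delta)}$. At levels $k>\kappa$ use (3.8). At levels $k\le\kappa$ form the blocks explicitly, which takes $O(m^2\log m)$ operations in all by repeated squaring, and use matrix multiplication. At these levels $\ell\ge\kappa^s\ge k^s$, so admissibility applies. The products have a total cost of order

$$\sum_{k\le\kappa}\frac mk\,\ell k^{1+\delta}+\sum_{k>\kappa}\frac mk\,\ell m\log^2m
=O\Big(\ell m\kappa^\delta+\ell m\,\frac m\kappa\log^2m\Big),$$

both sums being geometric. Since $\kappa^\delta=m/\kappa=m^{\delta/(1+\delta)}$, this proves (i).

For (ii), let the grid spacing be $h$, and suppose a pair spans $\lambda$ grid points. If $\lambda\le m^2$, insert zeros at the unused grid points. Apart from a constant factor, the product with the block or its transpose is then part of a convolution with the sequence $(jh)^N$, $0\le j<\lambda$, or its reversal. It costs $O(\lambda\log m)$ operations per column. If $\lambda>m^2$, forming the block and multiplying directly meets the same bound. The pairs of one level have disjoint spans, so each of the $O(\log m)$ levels costs $O(\Lambda_t\log m)$ operations per column. ∎

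Write $X=B_p^{-1}$, with blocks $X_{tj}$ for $t,j\in\{1,\dots,r,*\}$. The central $2m+1$ bands lie in the block tridiagonal part of $X$. The next lemma obtains this part with only a bounded number of general matrix products, however large $n$ may be.

**Lemma 3.5.** *Suppose that the principal submatrix of $B_p$ on $I_r\cup I_*$ and a vector $b$ are given. Then $B_p^{-1}b$ and the block tridiagonal part of $X$ can be found by applying each of $D_t$, $E_t^T$, $E_t^{-1}$ $(1\le t<r)$ to a bounded number of $m\times m$ matrices, together with $O(mn+m^\theta)$ further operations. The sequence of steps does not depend on $p$.*

*Proof.* We first eliminate $I_*$. Put $D_*=B_p[I_*,I_*]$, $E_*=B_p[I_r,I_*]$ and $\Gamma=D_*^{-1}E_*^T$. The Schur complement $\hat B$ of $D_*$ is positive definite. It agrees with the leading $rm\times rm$ part of $B_p$, except that its last diagonal block is $\hat D_r=D_r-E_*\Gamma$. Its inverse is the leading part of $X$, and

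$$X_{*r}=-\Gamma X_{rr},\qquad X_{**}=D_*^{-1}+\Gamma X_{rr}\Gamma^T. \tag{3.9}$$

Likewise $B_pu=b$ reduces to a system with matrix $\hat B$, in which $b_r$ is replaced by $b_r-\Gamma^Tb_*$, followed by $u_*=D_*^{-1}b_*-\Gamma u_r$. These steps take $O(m^\theta)$ operations. If $I_*$ is empty, then $\hat B=B_p$.

For $1\le t<r$ define

$$\Phi_t(Y,Y',R)=E_t^{-1}\big(R-E_{t-1}^TY-D_tY'\big),$$

where any block with an index 0 is zero. A system $\hat BY=R$, with blocks $Y_t$ and $R_t$ of size $m\times m$, is equivalent to

$$Y_{t+1}=\Phi_t(Y_{t-1},Y_t,R_t)\qquad(1\le t<r), \tag{3.10}$$

$$E_{r-1}^TY_{r-1}+\hat D_rY_r=R_r. \tag{3.11}$$

Run (3.10) from $Z_1=I$ with zero right-hand side to obtain $Z$, and from $\bar Y_1=0$ with right-hand side $R$ to obtain $\bar Y$. By linearity every solution of (3.10) is $Y=\bar Y+ZY_1$. Thus (3.11) becomes

$$SY_1=R_r-E_{r-1}^T\bar Y_{r-1}-\hat D_r\bar Y_r,\qquad S=E_{r-1}^TZ_{r-1}+\hat D_rZ_r. \tag{3.12}$$

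The matrix $S$ is nonsingular. Indeed, $Sv=0$ implies $\hat BZv=0$, so $Zv=0$ and $v=Z_1v=0$. Hence $Y_1$ is found in $O(m^\theta)$ further operations. The other blocks of $Y$ are then found by running (3.10) once more from $Y_1$, which avoids the general products $Z_tY_1$.

Taking for $R$ the reduced vector $b$, padded with zero columns, gives $B_p^{-1}b$. Taking $R_1=I$ and $R_t=0$ for $t>1$ gives $Y_1=X_{11}$.

Now suppose that $X_{t-1,t-1}$, $X_{t,t-1}$ and $X_{tt}$ are known, with $1\le t<r$. Apply (3.10) to block columns $t-1$, $t$ and $t+1$ of $\hat B^{-1}$ in turn. By symmetry of $X$,

$$\begin{aligned}
X_{t+1,t-1}&=\Phi_t(X_{t-1,t-1},\,X_{t,t-1},\,0),\\
X_{t+1,t}&=\Phi_t(X_{t,t-1}^T,\,X_{tt},\,I),\\
X_{t+1,t+1}&=\Phi_t(X_{t+1,t-1}^T,\,X_{t+1,t}^T,\,0).
\end{aligned} \tag{3.13}$$

Each right-hand side involves only known blocks, and for $t=1$ the first line reads $0=0$. Induction on $t$, followed by (3.9), gives the block tridiagonal part of $X$. Each $\Phi_t$ has been evaluated a bounded number of times, and the subtractions take $O(rm^2)=O(mn)$ operations in all. ∎

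*Proof of Theorem 3.1.* Let $q\ge1$ values of $p$ be given. Form $G$ and $b=G^Ty$ and carry out the preliminary work of Lemma 3.3 for all $t$, in $O(mn)$ operations. The columns $I_r\cup I_*$ of $G$ vanish outside the last $n-(r-1)m<3m$ rows. By Lemma 3.2, the submatrix required in Lemma 3.5 can therefore be formed in $O(m^2\log m+m^\theta)=O(m^\theta)$ operations for each $p$.

Carry out Lemma 3.5 for all $q$ values in step, placing the $q$ matrices of each step side by side. By (3.2)–(3.4), this requires for each $t$ a bounded number of the products in Lemmas 3.3 and 3.4, with $\ell=qm$ columns. Those of Lemma 3.3 take $O(qmn\log^2m)$ operations in total.

We now have $u$ and the block tridiagonal part of $X$. For $t\le r$, the diagonal block of $GXG^T$ on $I_t$ is

$$\begin{pmatrix}Q_{t-1}&P_t\end{pmatrix}
\begin{pmatrix}X_{t-1,t-1}&X_{t,t-1}^T\\X_{t,t-1}&X_{tt}\end{pmatrix}
\begin{pmatrix}Q_{t-1}^T\\P_t^T\end{pmatrix}, \tag{3.14}$$

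which costs $O(m^2\log^2m)$ operations by Lemma 3.3. The remaining rows of $G$ number fewer than $2m$ and vanish outside the columns $I_r\cup I_*$, so the remaining diagonal block costs $O(m^\theta)$. Equations (2.4) and (2.5) then give all the other quantities in $O(mn)$ operations.

Thus, apart from the products of Lemma 3.4, the cost per value of $p$ is $O(mn\log^2m+m^\theta)$. Since $r=O(n/m)$, Lemma 3.4(i) shows that the whole cost per value is

$$O\big(m^{1+\delta/(1+\delta)}\,n\log^2m+m^\theta\big)
\quad\text{if $(s,\delta)$ is admissible and } q\ge m^{s/(1+\delta)-1}. \tag{3.15}$$

For (a), take $q=1$ and $(s,\delta)=(1,\theta-2)$.

For (b), take $s=(1+\sqrt2)/2$, for which $1/(4s)=s-1$. Every $\delta>s-1$ gives an admissible pair by (2.6), and permits $q=1$. As $\delta$ decreases to $s-1$, the ratio $\delta/(1+\delta)$ tends to $(s-1)/s=3-2\sqrt2$. Choose $\delta$ so that the ratio is less than $3-2\sqrt2+\varepsilon$, which absorbs the logarithms, and take $\theta=9/4+\varepsilon$.

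For (c), take $\delta=\varepsilon$ and $s=(1+\varepsilon)/(4\varepsilon)\ge1$. The pair is admissible by (2.6), and $s/(1+\delta)=1/(4\varepsilon)$. The logarithms are absorbed because $\delta/(1+\delta)<\varepsilon$.

For (d), take $q=1$ and use Lemma 3.4(ii), noting that the sets $I_t$ span disjoint parts of the grid, so that $\sum_t\Lambda_t\le n^*$. ∎

*Remarks.* The upper $m+1$ bands of $B_p^{-1}$ contain more than $mn/2$ elements. So the first terms in (c), and in (d) with $n^*=O(n)$, exceed the size of the output only by factors of order $m^\varepsilon$ and $\log^2m$. We do not know whether such a bound holds for arbitrary points and a single $p$, and we make no claim of optimality for the trace alone. The term independent of $n$ can be dropped from (a) when $n\ge m^{3/2}$, and from (b) when $n\ge m^{1.08}$. When $n$ is only a bounded multiple of $m$ there is no gain in order over block elimination. Parts (a) and (d) do not rely on the recent results [1, 18, 27].

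We finally show that no method for general band matrices can do as well, unless $\omega=2$. The argument combines a standard embedding of a product in an inverse with results of Strassen [24] and Schönhage [22].

**Proposition 3.6.** *Let $2\le m<n$ and $d=\lfloor(m+1)/3\rfloor$. Suppose that a straight-line program calculates the central $2m+1$ bands of $B^{-1}$ for every symmetric positive definite $(2m+1)$-banded matrix $B$ of order $n$, either from the elements of $B$ or from its rational Cholesky factors. Then it uses at least $\frac12\lfloor n/(3d)\rfloor d^{\,\omega}=\Omega(m^{\omega-1}n)$ multiplications and divisions.*

*Proof.* Put $e=\lfloor n/(3d)\rfloor$. Let $T$ be block diagonal, padded with zeros to order $n$, with diagonal blocks

$$\begin{pmatrix}0&Y_i&0\\0&0&Z_i\\0&0&0\end{pmatrix}\qquad(i=1,\dots,e),$$

where $Y_i,Z_i$ are $d\times d$ matrices of variables near zero. If the input is $B$, take $B=I+T+T^T$. If the input is the factorization, take $B=(I+T)^T(I+T)$, with unit triangular factor $I+T$ and diagonal factor $I$. In both cases the $(1,3)$ subblock of the $i$th diagonal block of $B^{-1}$ has quadratic Taylor term $Y_iZ_i$. Since $3d\le m+1$, the matrix $B$ is $(2m+1)$-banded and these subblocks lie in the central bands.

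The program is valid at $T=0$, so every intermediate result has a Taylor series there. Denote homogeneous parts by subscripts. If $f=gh$, then $f_2=g_0h_2+g_2h_0+g_1h_1$. This identity also determines $g_2$ when $g=f/h$ and $h_0\ne0$. By induction, if there are $\mu$ multiplications and divisions, all quadratic parts lie in the span of $\mu$ products of two linear forms.

The part of each such product that is bilinear in the $Y$ and $Z$ variables has rank at most 2. Hence the direct sum of $e$ products of $d\times d$ matrices has tensor rank at most $2\mu$. By the asymptotic sum inequality [22], this rank is at least $ed^{\,\omega}$. ∎

If $\omega>2$, then $2-1/(\theta-1)<\omega-1$ for $\theta$ close enough to $\omega$. For $n\ge m^{3/2}$ the bound of Theorem 3.1(a) is then below that of Proposition 3.6 by a power of $m$.

## 4. The Algorithm and Operation Counts

The complete calculation for one value of $p$, or for several in step, is as follows.

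(i) Form $G$, $G^Ty$ and the polynomials of Lemma 3.3.

(ii) Form the trailing submatrix of $B_p$, and from it $\Gamma$ and $\hat D_r$.

(iii) Run (3.10) for $Z$, then form and invert $S$.

(iv) Obtain $u$ and $X_{11}$ from (3.10) and (3.12).

(v) Obtain the central bands of $B_p^{-1}$ from (3.13) and (3.9).

(vi) Obtain the diagonal of $A_p$ and $Tr(I-A_p)$ from (3.14), the remaining diagonal block and (2.5).

(vii) Obtain $a$, $c$, $F(p)$ and $V_p$ from (2.4) and (2.5).

Table 1 compares the orders of the operation counts. The entries for the earlier methods exclude the cost of forming $B_p$, while ours start from the data.

**Table 1.** Exponent $\gamma$ in the bound $O(m^{\gamma+\varepsilon}n)$ per value of $p$, for arbitrary weights and $n\ge m^2$

| Method | Ordinary matrix multiplication | Fastest known matrix multiplication |
|---|---|---|
| Hutchinson and de Hoog [15] | 2 | – |
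| Block form of [15] | 2 | 1.25 |
| Theorem 3.1, arbitrary points | 1.5 | 1.1716 |
| Theorem 3.1, arbitrary points, at least $m^{1/(4\varepsilon)-1}$ values of $p$ | 1.5 | 1 |
| Theorem 3.1, equally spaced points | 1 | 1 |

For an example that can be checked by hand, take $m=2$, $n=8$, $x_i=i$, $w_i=1$ and $p=24$. Then $r=3$, $I_*$ is empty, and

$$P_t=Q_t^T=\frac12\begin{pmatrix}1&0\\-2&1\end{pmatrix},\qquad
L_t=\begin{pmatrix}1&0\\4&1\end{pmatrix},\qquad
C_t=4\begin{pmatrix}8&1\\27&8\end{pmatrix}.$$

Equations (3.2) and (3.3) give $D_t=\frac{11}2I$ and $E_t=\frac14I$. Hence $Z_1,Z_2,Z_3$ are $I,-22I,483I$, and $S=2651I$. From (3.12) and (3.13),

$$X_{11}=X_{33}=\tfrac{483}{2651}I,\qquad X_{22}=\tfrac{484}{2651}I,\qquad X_{21}=X_{32}=-\tfrac{22}{2651}I,$$

and so $Tr(I-A_p)=4306/2651$.

The example also shows the main limitation of the procedure. The marching solutions $Z_t$ can grow geometrically, and fast polynomial arithmetic at real points is itself sensitive to rounding. Our bounds count exact operations and do not bound the precision required. We have not implemented the procedure, and for splines of low degree in fixed precision the methods of [10, 15] remain preferable.
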